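\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\lr}{\underline\rho}
\newcommand{\ur}{\overline\rho}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\ }

\title{Inference of the Entire Discount Function\\ from Time-Inconsistent Investment Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies what consumption and portfolio decisions reveal about an investor who discounts non-exponentially, cannot commit, and foresees her own future behavior. With power utility and constant investment opportunities, she is known to act exactly like an exponential discounter. We show that stochastic investment opportunities can reverse this conclusion completely. First, for general utilities and mixtures of exponential discount functions, observational equivalence holds if and only if the marginal propensity to consume is constant. Second, under Vasicek interest rates, one stationary policy determines both the utility and the entire discount function, through an explicit formula, provided that relative risk aversion stays away from one at low or at high consumption. Third, in one-factor markets with power utility, we find a sharp threshold. If the factor has an odd mean-reverting drift $b$ and investment opportunities differ at its two extremes, the discount function is identifiable exactly when $\int^\infty dy/|b(y)|=\infty$. The Ornstein--Uhlenbeck factor is thus critical. For the one-factor model we also prove existence of equilibria and consistency of inference from a single trajectory.
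\end{abstract}

\section{Introduction}

A robo-advisor has to learn a client's preferences before it can advise her. Time preference is a particularly consequential part of this task. One client may save little because she is impatient and content with her plan. Another may save equally little because she is present-biased, and would welcome a device that makes her save more. The two need different advice, so the advisor would like to tell them apart from their ordinary decisions.

Cao, Wu and Xu \cite{CWX} formulated the joint inference of utility and a general discounting scheme in the Black--Scholes market. They attach the discount weights to calendar dates and make the current weight a state variable, which restores dynamic programming. The change in the weight at date $t$ is then recovered from derivatives of the policy with respect to $t$ and the added state. This leaves open the client of Strotz \cite{Strotz}, who discounts by the \emph{delay} from the present and therefore disagrees with her later selves. If she is \emph{sophisticated}, meaning that she foresees this disagreement, she follows an equilibrium policy. A stationary equilibrium depends neither on the date nor on an accumulated weight.

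For such a client the classical answer is negative. With power utility and constant investment opportunities, her behavior reveals one number about her discount function, and an exponential discounter reproduces it \cite{PP,Barro,EP,MSN}. We show that the fluctuations of the market can reveal all the rest.

\paragraph{Framework, results, and contributions.}
We consider a sophisticated client in a possibly incomplete market driven by diffusive factors. The inference agent knows the market and observes one stationary equilibrium policy. Neither the utility nor the discount function is parametrized, and the equilibrium need not be unique.
\begin{enumerate}
\item \emph{The scope of observational equivalence} (Theorem \ref{thm:detect}). Suppose the discount function is a nontrivial mixture of exponentials, as generalized hyperbolic ones are. The client can be mistaken for an exponential discounter if and only if her marginal propensity to consume is the same in all states.
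\item \emph{Recovery of the whole discount function} (Theorem \ref{thm:full}). Suppose the interest rate can stay extreme for long periods, as in Gaussian term structure models, and relative risk aversion stays away from one at low or at high consumption. Then the Laplace transform of the discount function is an explicit functional of the policy.
\item \emph{A sharp threshold} (Theorem \ref{thm:threshold}). In one-factor markets with power utility, extreme rates are unnecessary. An arbitrarily small difference in investment opportunities between the two ends of the factor space gives full identification if both ends are natural boundaries. If both are entrance boundaries, identification always fails: the discount function can be altered on any time interval without altering a single decision.
\end{enumerate}
For the one-factor model we also construct equilibria (Proposition \ref{prop:exist}) and show that one trajectory suffices for consistent inference (Corollary \ref{cor:path}).

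\paragraph{Related literature and comparisons.}
Our results connect four lines of work and use several classical tools.

\step{Inverse investment problems.}
Recovery of utility from behavior is studied in \cite{DR,CHO}, and recovery of a discounting scheme in \cite{CWX}. In these papers the client solves a single optimization problem. Our identification of the utility is the easy part of the problem and rests on Breeden's relation between consumption risk and the risk premium \cite{Breeden}. The new results concern the discount function.

\step{Observational equivalence.}
Harris and Laibson \cite{HL} showed that the effective discount factor of a quasi-hyperbolic consumer is an affine function of her marginal propensity to consume. This is the precursor of Theorem \ref{thm:detect}. For a general discount function the relation is nonlocal. The closest work in spirit is that of Luttmer and Mariotti \cite{LM}, who treat arbitrary discount factors in a discrete-time exchange economy with homothetic utility. Their formula for the consumption--wealth ratio is an ancestor of condition (E2) below, and it ties equivalence to logarithmic utility or unpredictable growth. Theorems \ref{thm:full} and \ref{thm:threshold} determine when conditions of this kind pin down an entire function.

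\step{Identification of present bias.}
For discrete choice, Abbring, Daljord and Iskhakov \cite{ADI} identify the two quasi-hyperbolic parameters up to a finite set under exclusion restrictions, and \cite{DNP} identifies a nonparametric discount function in a finite-horizon problem with a terminating action. Non-identification and partial identification results appear in \cite{HS,SA}, and revealed preference tests in \cite{BBC}. We use no deadline, commitment device or second environment. To our knowledge, nonparametric identification from a stationary equilibrium investment policy has not been established before.

\step{Equilibrium portfolio choice.}
We use the equilibrium notion of \cite{EP,BKM}. The state-dependent effective discount rate, and the idea of constructing equilibria by a fixed point in that rate, come from the finite-horizon work of Mbodji and Pirvu \cite{MP,Mbodji}.

\step{Analytical tools.}
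Compactly supported functions biorthogonal to a sparse family of exponentials are classical in M\"untz approximation and parabolic control \cite{LK,FR}. The summability of reciprocal eigenvalues for diffusions without natural boundaries is also classical; see \cite{McKean}. We prove the versions we need. Step 3 in the proof of Theorem \ref{thm:threshold} was suggested by Macintyre's gap theorem \cite{Mac}.

\section{General Factor Framework}\label{sec:general}

\paragraph{Market and wealth.}
Let $W=(W^1,\dots,W^n)$ be a Brownian motion. The factor $Y\in\R^d$ solves
\[
dY_t=b(Y_t)\,dt+a(Y_t)\,dW_t,
\]
where $b,a$ are locally Lipschitz and there is no explosion. Write $\eta$ for the first column of $a$. A bank account pays the rate $r(Y_t)$, and a stock has return $r\,dt+\sigma(\theta\,dt+dW^1_t)$ with $\sigma=\sigma(Y_t)>0$ and $\theta=\theta(Y_t)$. The functions $r,\theta$ are $C^1$, and $\theta$ is bounded and not identically zero. Let $c$ be the consumption rate and let $\pi$ be $\sigma$ times the amount held in the stock. Wealth follows
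\[
dX_t=(rX_t+\theta\pi-c)\,dt+\pi\,dW^1_t .
\]
The state is $Z=(X,Y)$, with values $z=(x,y)\in(0,\infty)\times\R^d$. A \emph{policy} is a pair of functions $\pi\in C^1$ and $0<c\in C^2$ of the state, under which $X$ stays in $(0,\infty)$ from every initial state, and such that for some constant $M$,
\begin{equation}\label{eq:regular}
|\pi|\le Mx,\qquad |\pi_x|\le M,\qquad M^{-1}c\le xc_x\le Mc,\qquad |a^\top\nabla_yc|\le Mc.
\end{equation}
The \emph{marginal propensity to consume} is $m:=c_x>0$. It need not be bounded.

\paragraph{Utility and discounting.}
A \emph{utility} is a function $U\in C^3((0,\infty))$ with $U'>0$ whose relative risk aversion $\Gamma(c)=-cU''(c)/U'(c)$ lies between two positive constants. A \emph{discount function} is a positive $\beta\in C^1([0,\infty))$ with $\beta(0)=1$ whose rate $-\beta'/\beta$ is positive and bounded. We write $\lr\ge0$ and $\ur$ for a lower and an upper bound of this rate, and set
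\[
\rho_\infty=\liminf_{t\to\infty}\big(-t^{-1}\log\beta(t)\big).
\]
At every date the client evaluates the future by $V(z)=\E_z\int_0^\infty\beta(t)U(c(Z_t))\,dt$, where $t$ is the delay from that date.

\paragraph{Equilibrium.}
The sensitivity $D_t$ of $X_t$ to initial wealth is the solution of
\[
dD_t=D_t\{(r+\theta\pi_x-m)\,dt+\pi_x\,dW^1_t\},\qquad D_0=1.
\]
With $\Lambda_t=U'(c(Z_t))$, define
\[
N_t=\frac{\Lambda_tD_t}{\Lambda_0},\qquad P_tf(z)=\E_z[N_tf(Z_t)],\qquad q_t=P_tm .
\]
By the Markov property, $(P_t)$ is a semigroup on nonnegative measurable functions. The number $q_t(z)$ is the utility that an extra unit of wealth delivers at delay $t$, in units of current marginal utility. Put
\[
Q_z(\lambda)=\int_0^\infty e^{-\lambda t}q_t(z)\,dt,\qquad
A_z(\lambda)=\int_0^\infty e^{-\lambda t}P_t1(z)\,dt,
\]
and let $\omega=\inf\{\lambda\in\R:Q_z(\lambda)<\infty\text{ for all }z\}$.

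\begin{definition}\label{def:eq}
A policy is an \emph{equilibrium} for $(U,\beta)$ if
\begin{enumerate}[label=(E\arabic*)]
\item $\Gamma(c)\,(\pi c_x+\eta\cdot\nabla_yc)=\theta c$ in every state;
\item $\int_0^\infty\beta(t)q_t(z)\,dt=1$ in every state;
\item $\omega<\rho_\infty$.
\end{enumerate}
The preferences are \emph{identifiable} from this policy if every pair $(\tilde U,\tilde\beta)$ for which it is an equilibrium has $\tilde\beta=\beta$, and $\tilde U=U$ up to a positive affine transformation.
\end{definition}

These are the usual conditions in differentiated form; compare \cite[Theorem 4.2]{EP}. The current self takes $V$ as given and maximizes
\[
U(c)-cV_x+\pi(\theta V_x+\eta\cdot\nabla_yV_x)+\tfrac12\pi^2V_{xx}.
\]
Differentiation under the expectation gives $V_x=U'(c)\int\beta q_t\,dt$, so the consumption condition $V_x=U'(c)$ is (E2). Then $V_{xx}<0$, and the portfolio condition is (E1). Condition (E3) is a strict transversality condition.

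\subsection{Preliminary Analysis}

Consider a policy satisfying (E1). It\^o's formula defines a continuous function $\rho$ of the state, the \emph{effective discount rate}, through
\begin{equation}\label{eq:euler}
d\Lambda_t=\Lambda_t\{(\rho-r)\,dt-\zeta\cdot dW_t\},\qquad
\zeta=\frac{\Gamma(c)}{c}\,(\pi c_xe_1+a^\top\nabla_yc).
\end{equation}
The vector $\zeta$ is bounded by \eqref{eq:regular}, and its first coordinate is $\theta$ by (E1). The product rule therefore gives
\begin{equation}\label{eq:N}
N_t=\cE_t\exp\int_0^t(\rho-m)(Z_s)\,ds,
\end{equation}
where $\cE$ is the stochastic exponential of $\int(\pi_xe_1-\zeta)\cdot dW$. The integrand is bounded, so $\cE$ is a martingale whose moments on a bounded time interval are bounded uniformly in $z$.

\begin{lemma}\label{lem:mart}
Let $F=\int_0^\infty\beta(t)q_t\,dt$ and $F_1=-\int_0^\infty\beta'(t)q_t\,dt$. If $F$ is finite everywhere, then
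$N_sF(Z_s)+\int_0^sN_t(m-F_1)(Z_t)\,dt$ is a martingale.
\end{lemma}

\begin{proof}
By Tonelli's theorem and the identity $P_tq_u=q_{t+u}$,
\[
\int_0^sP_tF_1\,dt=\int_0^\infty\big[\beta((u-s)^+)-\beta(u)\big]q_u\,du=\int_0^sq_u\,du+P_sF-F .
\]
All terms are finite because $\beta((u-s)^+)\le e^{\ur s}\beta(u)$. Thus the process has constant expectation from every initial state, and the Markov property gives the claim.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $(\pi,c)$ be an equilibrium for $(U,\beta)$.
\begin{enumerate}[(a)]
\item The policy determines $U$ up to a positive affine transformation. Hence it determines $P_t$, $q_t$, $Q_z$, $A_z$ and $\omega$.
\item We have $P_s1=\int_0^\infty\beta(t)q_{s+t}\,dt$, and for $\omega<\lambda<\rho_\infty$,
\begin{equation}\label{eq:A}
A_z(\lambda)=\int_0^\infty e^{-\lambda t}q_t(z)\Big(\int_0^te^{\lambda u}\beta(u)\,du\Big)dt .
\end{equation}
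\item The effective rate satisfies $\lr\le\rho\le\ur$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $y$ with $\theta(y)\ne0$. Then (E1) determines $\Gamma(c(x,y))$, and $c(\cdot,y)$ maps onto $(0,\infty)$ by \eqref{eq:regular}.

(b) Apply $P_s$ to (E2), and then integrate against $e^{-\lambda s}ds$.

(c) Here $F=1$ and $\lr\le F_1\le\ur$. By Lemma \ref{lem:mart} and \eqref{eq:N}, $\int_0^sN_t(\rho-F_1)(Z_t)\,dt$ is a continuous local martingale of finite variation, so it vanishes. Hence $\rho(Z_t)\in[\lr,\ur]$ for almost every $t$. Let $t\downarrow0$.
\end{proof}

\subsection{The Inverse Problem: Detection of Time Inconsistency}

We first ask when the client can pass for an exponential discounter.

\begin{theorem}[Observational equivalence]\label{thm:detect}
Let $\beta(t)=\int e^{-st}\nu(ds)$ be a discount function, where $\nu$ is a probability measure on $[0,\infty)$ that is not a point mass. An equilibrium for $(U,\beta)$ is also an equilibrium for some utility and some exponential discount function if and only if $m$ is constant.
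\end{theorem}

\begin{remark}
The theorem covers $\beta(t)=e^{-\delta t}(1+\alpha t)^{-\kappa}$, for which $\nu$ is a shifted gamma law. The ``if'' part can also be deduced from the integrated Cauchy equation of \cite{LR}. The argument below treats both directions at once.
\end{remark}

\begin{proof}
Let $s_0=\min\operatorname{supp}\nu$, which equals $\rho_\infty$. Fix $z$ and omit it from the notation. On $\Omega=\mathbb C\setminus[s_0,\infty)$ define
\[
G(\lambda)=\int\frac{\nu(ds)}{s-\lambda},\qquad G_1(\lambda)=\int\frac{Q(s)\,\nu(ds)}{s-\lambda}.
\]
The function $G$ has no zero in $\Omega$. By \eqref{eq:A}, $A=QG-G_1$ on $(\omega,s_0)$.

\step{Step 1.} Either hypothesis yields an identity $Q\Psi=J$ on a subinterval of $(\omega,s_0)$. If $m$ is constant, then $Q=mA$, and we take
\[
\Psi=mG-1,\qquad J=mG_1 .
\]
If the policy is an equilibrium for $e^{-\delta t}$, then Lemma \ref{lem:basic} also gives $A=(Q-Q(\delta))/(\delta-\lambda)$ on $(\omega,\delta)$, and we take
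\[
\Psi=\delta-\lambda-\frac1G,\qquad J=\frac{(\delta-\lambda)G_1-Q(\delta)}{G}.
\]
In both cases $\Psi$ is holomorphic on $\Omega$, real on $(-\infty,s_0)$, and independent of $z$. Moreover, $\operatorname{Im}\Psi>0$ when $\operatorname{Im}\lambda>0$. In the second case this follows from
\[
\operatorname{Im}G(\lambda)=\operatorname{Im}\lambda\int\frac{\nu(ds)}{|s-\lambda|^2}>\operatorname{Im}\lambda\;|G(\lambda)|^2,
\]
where the inequality is strict because $\nu$ is not a point mass. Consequently $\Psi'>0$ on $(-\infty,s_0)$, and $\Psi$ has at most one zero $\lambda_*$ in $\Omega$, which is real and simple.

\step{Step 2.} We show that $Q$ is rational. Fix $s_1\in(\omega,s_0)$. The functions $-1/G$ and $-1/\Psi$ map the upper half-plane into itself. Each therefore has a Nevanlinna representation
\[
\alpha_0+\alpha_1\lambda+\int\Big(\lambda+\frac{1+\lambda^2}{s-\lambda}\Big)\tau(ds),
\]
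with a finite measure $\tau$ carried by $[s_0,\infty)$ and possibly $\lambda_*$. It follows that $J/\Psi$ grows at most polynomially as $\lambda\to\infty$ in $\{\operatorname{Re}\lambda\le s_1\}$. The function $Q$ is holomorphic for $\operatorname{Re}\lambda>\omega$, bounded for $\operatorname{Re}\lambda\ge s_1$, and equal to $J/\Psi$ on the strip $\omega<\operatorname{Re}\lambda<s_0$.

So $Q$ extends to a meromorphic function on $\mathbb C$ with polynomial growth and at most one simple pole. It is nonzero and tends to $0$ as $\lambda\to+\infty$. By Liouville's theorem, $\lambda_*$ exists and $Q(\lambda)=m_*/(\lambda-\lambda_*)$ for some $m_*$. Condition (E2) gives $m_*=1/G(\lambda_*)$, which does not depend on $z$. Together with Lemma \ref{lem:basic}(b), this shows that for every $z$,
\begin{equation}\label{eq:pure}
q_t(z)=m_*e^{\lambda_*t}\quad\text{and}\quad P_t1(z)=e^{\lambda_*t}\qquad\text{for a.e. }t.
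\end{equation}

\step{Step 3.} Letting $t\downarrow0$ in \eqref{eq:pure} and using Fatou's lemma gives $m\le m_*$ everywhere. Since $\E_z[N_t(m_*-m)(Z_t)]=0$ for a.e.\ $t$, we obtain $m(Z_t)=m_*$ almost surely for those $t$. By continuity $m(z)=m_*$. This proves the ``only if'' part.

For the ``if'' part, set $\delta=m_*+\lambda_*=m_*\int s(s-\lambda_*)^{-1}\nu(ds)>0$. By \eqref{eq:pure}, $e^{-\delta t}$ satisfies (E2), and $\omega=\lambda_*<\delta$. Condition (E1) does not involve the discount function.
\end{proof}

\subsection{The Inverse Problem: Identifiability of the Discount Function}

We now return to arbitrary discount functions. Suppose that in some states the client postpones the consumption of an extra unit of wealth for a long time. Then \eqref{eq:A} evaluates its inner integral near $t=\infty$, where that integral is the Laplace transform of $\beta$. Extreme interest rates force such postponement in every equilibrium.

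\begin{theorem}[Identifiability]\label{thm:full}
Assume that there is a sign $\varsigma\in\{-1,1\}$ such that
\begin{enumerate}
\item $\liminf\varsigma(1-\Gamma(c))>0$, either as $c\to0$ or as $c\to\infty$;
\item for every $T$ there are initial factor values $y_j$ along which $\min_{t\le T}\varsigma r(Y_t)\to\infty$ in probability.
\end{enumerate}
Then the preferences are identifiable from any equilibrium for $(U,\beta)$. Moreover, for every $\lambda\in(\omega,\rho_\infty)$,
\begin{equation}\label{eq:inversion}
\int_0^\infty e^{\lambda t}\beta(t)\,dt
=\sup_z\frac{\E_z\int_0^\infty e^{-\lambda t}N_t\,dt}{\E_z\int_0^\infty e^{-\lambda t}N_t\,m(Z_t)\,dt}.
\end{equation}
\end{theorem}

\begin{remark}
The right-hand side of \eqref{eq:inversion} is computed from the policy and the market alone. Its reciprocal is the infimum, over initial states, of a weighted average of the marginal propensity to consume.
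\end{remark}

\begin{proof}
We first establish postponement and then invert.

\step{Step 1.} We claim that for every $T>0$,
\begin{equation}\label{eq:postpone}
\inf_z\int_0^Tq_t(z)\,dt=0.
\end{equation}
Write $c_t=c(Z_t)$ and $I_t=\int_0^tr(Y_s)\,ds$. Let $\Pi$ be the gross return of the client's portfolio:
\[
d\Pi_t=\Pi_t\{r\,dt+(\pi/X_t)(\theta\,dt+dW^1_t)\},\qquad\Pi_0=1.
\]
Then $X_t/\Pi_t=x-\int_0^tc_s/\Pi_s\,ds=x\exp(-\int_0^tc_s/X_s\,ds)$. Since $X_{T+2}>0$,
\begin{equation}\label{eq:budget}
\exp\Big(\int_0^T\frac{c_t}{X_t}dt\Big)-1=\frac{\int_0^Tc_t/\Pi_t\,dt}{X_T/\Pi_T}\le\frac{\int_0^Tc_t/\Pi_t\,dt}{\int_{T+1}^{T+2}c_s/\Pi_s\,ds}.
\end{equation}
Set
\[
\Xi=\sup_{t\le T+2}\big(|\log\Pi_t-I_t|+|\log(\Lambda_t/\Lambda_0)+I_t|\big).
\]
By \eqref{eq:regular}, \eqref{eq:euler} and Lemma \ref{lem:basic}(c), both processes inside the absolute values have bounded drift and volatility. Hence $\sup_z\E_z\Xi<\infty$.

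By the first assumption there are $\epsilon>0$ and an interval $\mathcal I$, of the form $(0,c^\circ)$ or $(c^\circ,\infty)$, on which $\varsigma(1/\Gamma-1)\ge\epsilon$. Take $y_j$ from the second assumption for the horizon $T+2$. We have $|\log(c_t/c_0)|\le(|I_t|+\Xi)/\inf\Gamma$, and the law of $I$ does not depend on $x$. We can therefore choose $x_j$ so small, or so large, that from $z_j=(x_j,y_j)$ consumption stays in $\mathcal I$ up to time $T+2$ with probability at least $1-1/j$.

Suppose that it does, and that $L:=\min_{t\le T+2}\varsigma r(Y_t)\ge0$. Let $t\le T$ and $s\in[T+1,T+2]$. The mean value theorem gives $\log(c_s/c_t)=-\log(\Lambda_s/\Lambda_t)/\Gamma^*$ with $\Gamma^*\in\Gamma(\mathcal I)$. Thus, for a constant $C$,
\[
\log\frac{c_s/\Pi_s}{c_t/\Pi_t}\ge\Big(\frac1{\Gamma^*}-1\Big)(I_s-I_t)-C\Xi\ge\epsilon L-C\Xi .
\]
So the right-hand side of \eqref{eq:budget} is at most $Te^{C\Xi-\epsilon L}$, which tends to $0$ in probability along $z_j$. As $m\le Mc/x$, we get $\int_0^Tm(Z_t)\,dt\to0$ in probability. By \eqref{eq:N} and the Cauchy--Schwarz inequality,
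\[
\int_0^Tq_t(z_j)\,dt\le e^{\ur T}\,\E_{z_j}\Big[\cE_T\Big(1-e^{-\int_0^Tm(Z_t)dt}\Big)\Big]\longrightarrow0 .
\]

\step{Step 2.} Fix $\lambda\in(\omega,\rho_\infty)$ and let $B(t)=\int_0^te^{\lambda u}\beta(u)\,du$. By \eqref{eq:A}, $A_z(\lambda)/Q_z(\lambda)$ is the mean of the increasing function $B$ under the probability density $e^{-\lambda t}q_t(z)/Q_z(\lambda)$. Hence it is at most $B(\infty)$. Since $\beta(t)\le Ce^{-\lambda t}$, condition (E2) gives $Q_z(\lambda)\ge1/C$ for all $z$. By \eqref{eq:postpone}, the mass of $[0,T]$ under this density can be made arbitrarily small. The supremum in \eqref{eq:inversion} is therefore at least $B(T)$ for every $T$, which proves the formula.

\step{Step 3.} Suppose the policy is also an equilibrium for $(\tilde U,\tilde\beta)$. By Lemma \ref{lem:basic}(a), $\tilde U$ has the same risk aversion as $U$, so \eqref{eq:inversion} holds for $\tilde\beta$ with the same right-hand side. By (E3), the two ranges of $\lambda$ share an open interval. Uniqueness of Laplace transforms gives $\tilde\beta=\beta$.
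\end{proof}

\begin{example}[Gaussian interest rates]
Let $b(y)=-\mathsf Ky$ for a matrix $\mathsf K$, let $a$ be constant, and let $r(y)=r_0+r_1\cdot y$. Suppose $\mathsf Kv=\kappa v$ for a real vector $v$ with $r_1\cdot v>0$. This includes the Vasicek model. From $y_j=\varsigma jv$, the rate equals $\varsigma je^{-\kappa t}r_1\cdot v$ plus a process that does not depend on $j$. So the second assumption holds with both signs, and the theorem applies to every utility whose relative risk aversion stays away from one near zero or near infinity.

Some such restriction is necessary. For $U=\log$ and $\rho_\infty>0$, the policy $\pi=\theta x$, $c=x/\int_0^\infty\beta$ has $N\equiv1$ and is an equilibrium in every market. It reveals only $\int_0^\infty\beta$.
\end{example}

\section{One-factor Markets with Unhedgeable Risk}\label{sec:one}

Theorem \ref{thm:full} does not cover markets with bounded coefficients. We now study these, together with unbounded ones, in a one-factor model of the type considered in \cite{Z} and in the second numerical example of \cite{CWX}. Let $d=1$, $n=2$ and $a=(\eta,\sqrt{1-\eta^2})$ for a constant $\eta\in[-1,1]$. Assume that
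\[
b\text{ is nonincreasing},\qquad b(y)\to\mp\infty\quad\text{as }y\to\pm\infty .
\]
Call an end $\pm\infty$ \emph{slow} if $1/|b|$ is not integrable near it, and \emph{fast} otherwise. By Lemma \ref{lem:boundary}(a) below, these are Feller's natural and entrance boundaries, respectively.

We consider \emph{homothetic} policies $c=m(y)x$, $\pi=\xi(y)x$. With $\ell=\log m$, condition \eqref{eq:regular} says that $\xi$ and $\ell'$ are bounded. Condition (E1) says that $\Gamma$ is a constant $\gamma$ and that $\xi=\theta/\gamma-\eta\ell'$. Set
\[
p=1-\gamma,\qquad R=r+\frac{\theta^2}{2\gamma},\qquad k=\eta^2+\gamma(1-\eta^2),\qquad \tilde b=b+\frac{p\eta\theta}{\gamma},\qquad\bar b=\tilde b-k\ell' .
\]
The function $R$ is the certainty-equivalent return of the myopic portfolio, and it measures current investment opportunities. Computing the drift of $\Lambda_t=(m(Y_t)X_t)^{-\gamma}$ in \eqref{eq:euler} gives
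\begin{equation}\label{eq:ode}
\tfrac12\ell''+\tilde b\,\ell'-\tfrac k2(\ell')^2=e^\ell+\frac{pR-\rho}{\gamma}.
\end{equation}
By \eqref{eq:N} and Girsanov's theorem, for functions $f$ of the factor,
\begin{equation}\label{eq:FK}
P_tf(y)=\bar\E_y\Big[e^{\int_0^t(\rho-m)(Y_s)ds}f(Y_t)\Big],
\end{equation}
where $Y$ has drift $\bar b$ and unit volatility under $\bar\E$.

\subsection{Preliminary Analysis}

For a continuous function $h$ with $h-b$ bounded, write $\cL_h=\frac12\partial_y^2+h\partial_y$ and $\mu_h(y)=\exp(2\int^yh)$. Then $(\mu_hf')'=2\mu_h\cL_hf$, and $\mu_h$ decays faster than any exponential. The next lemma is stated at $+\infty$, where $h$ and $f$ need only be defined. By reflection it also applies at $-\infty$.

\begin{lemma}\label{lem:boundary}
\begin{enumerate}[(a)]
\item The integral $\int^\infty\mu_h(y)^{-1}\int_y^\infty\mu_h(u)\,du\,dy$ diverges if and only if $+\infty$ is slow.
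\item Let $+\infty$ be slow, $f\in C^2$ and $\epsilon>0$. Suppose that, near $+\infty$, either $f$ is bounded below and $\cL_hf\le-\epsilon$, or $f>0$ and $\cL_hf\le-\epsilon f$. Then $f(y)\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Beyond some $y_0$ we have $2b\le h\le b/2<0$. By monotonicity of $b$, for $y_0\le y\le u$,
\[
e^{-4|b(u)|(u-y)}\le\mu_h(u)/\mu_h(y)\le e^{-|b(y)|(u-y)}.
\]
The upper bound integrates in $u$ to $1/|b(y)|$. The lower bound integrates in $y\in[y_0,u]$ to at least $1/(8|b(u)|)$ for large $u$.

(b) In both cases $\mu_hf'$ is nonincreasing. If it were negative somewhere, then $f'\to-\infty$, which is impossible. So $f'\ge0$, and this reduces the second case to the first. In the first case, integration gives $\mu_h(y)f'(y)\ge2\epsilon\int_y^\infty\mu_h$. Now apply (a).
\end{proof}

Fix a homothetic equilibrium. Let $\mu$ denote both $\mu_{\bar b}$ and the finite measure with this density. The functions $1$ and $m$ belong to $L^2(\mu)$. Let $H=-\cL_{\bar b}+m-\rho$ be the self-adjoint operator on $L^2(\mu)$ obtained by closing the form $\int(\frac12(f')^2+(m-\rho)f^2)\,d\mu$ on $C_c^\infty(\R)$. Then $H\ge-\ur$, and \eqref{eq:FK} is the Feynman--Kac formula for $P_t=e^{-tH}$.

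\begin{lemma}\label{lem:spectrum}
The operator $H$ has compact resolvent, and each real eigenfunction has finitely many zeros. If both ends are fast, its eigenvalues $\lambda_0\le\lambda_1\le\cdots$ satisfy $\sum_i(1+|\lambda_i|)^{-1}<\infty$.
\end{lemma}

\begin{proof}
Let $f$ vanish at both endpoints of an interval on which $|\bar b|\ge\kappa>0$. Integrating $(f^2\mu)'=2(ff'+\bar bf^2)\mu$ over this interval and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eq:hardy}
\kappa^2\int f^2\,d\mu\le\int(f')^2\,d\mu .
\end{equation}
Far from the origin, $\kappa$ may be taken arbitrarily large. Let $\mathcal Q$ be the form of $H+\ur+1$, so that $\mathcal Q(f)\ge\int(\frac12(f')^2+f^2)\,d\mu$. After a cutoff, \eqref{eq:hardy} shows that the unit ball of $\mathcal Q$ has uniformly small tails in $L^2(\mu)$. With Rellich's theorem, this gives compactness of the resolvent. Between two zeros, an eigenfunction with eigenvalue $\lambda$ satisfies $\frac12\int(f')^2d\mu\le(\lambda+\ur)\int f^2d\mu$. Far from the origin this contradicts \eqref{eq:hardy}. Since the zeros are isolated, there are finitely many.

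Finally, let $s(y)=\int_0^y1/\mu$. The Cauchy--Schwarz inequality gives $f(y)^2\le C(1+|s(y)|)\mathcal Q(f)$. For orthonormal eigenfunctions $\phi_i$, Bessel's inequality for $\mathcal Q$ then yields
\[
\sum_i\frac{\phi_i(y)^2}{\lambda_i+\ur+1}\le C(1+|s(y)|).
\]
If both ends are fast, the right-hand side is $\mu$-integrable by Lemma \ref{lem:boundary}(a).
\end{proof}

Let $m_\lambda$ be the projection of $m$ onto the eigenspace of $\lambda$, and let $\Sigma=\{\lambda:m_\lambda\ne0\}$. This set is determined by the policy. We call it \emph{thin} if $\sum_{\lambda\in\Sigma}(1+|\lambda|)^{-1}<\infty$, and we write $\hat g(\lambda)=\int_0^\infty e^{-\lambda t}g(t)\,dt$. Pairing (E2) with a nonnegative ground state of $H$ shows that $\hat\beta(\lambda_0)<\infty$. The integral in (E2) therefore converges in $L^2(\mu)$, and
\begin{equation}\label{eq:expansion}
m=\sum_{\lambda\in\Sigma}m_\lambda,\qquad 1=\sum_{\lambda\in\Sigma}\hat\beta(\lambda)\,m_\lambda .
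\end{equation}

\begin{proposition}[Spectral criterion]\label{prop:spectral}
\begin{enumerate}[(a)]
\item If $\Sigma$ is not thin, then $\beta$ is the only nonnegative continuous function satisfying \textup{(E2)}. In particular, the preferences are identifiable.
\item If $\Sigma$ is thin, then for all $0<t_0<t_1$ there is a nonzero $g\in C_c^\infty((t_0,t_1))$ such that the policy is an equilibrium for $(U,\beta+\epsilon g)$ whenever $|\epsilon|$ is small.
\item If $\Sigma$ is thin, then every $m_\lambda$ is a bounded function.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Another solution $\tilde\beta$ also satisfies \eqref{eq:expansion}. The Laplace transform of $\beta-\tilde\beta$ is thus bounded and holomorphic on $\{\operatorname{Re}\lambda>\lambda_0\}$, and it vanishes on $\Sigma$. These zeros violate the Blaschke condition, so $\tilde\beta=\beta$.

Now let $\Sigma$ be thin and $S\subset\Sigma$. We construct a nonzero real $g_S\in C_c^\infty((t_0,t_1))$ such that, within $\Sigma$, the transform $\hat g_S$ vanishes exactly on $S$. The entire function $f(w)=(1-w^2)\big(\sinh(2w)/(2w)\big)^2$ has exponential type $4$, and for real $u$,
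\[
0\le f(iu)=\Big(\frac{\sin^2u}{u^2}+\sin^2u\Big)\cos^2u\le1-\sin^4u\le1 .
\]
By the Phragm\'en--Lindel\"of principle, $|f(w)|\le e^{4|\operatorname{Re}w|}$. Choose a nonzero $\chi\ge0$ in $C_c^\infty((t_0,t_1))$. Choose $L>|\lambda_0|$ so large that $\Delta=4\sum_{\lambda\in\Sigma,\,\lambda>L}1/\lambda$ is smaller than the distance from $\operatorname{supp}\chi$ to $\{t_0,t_1\}$. By the Paley--Wiener--Schwartz theorem,
\[
\prod_{\lambda\in S,\ \lambda\le L}(w-\lambda)\prod_{\lambda\in S,\ \lambda>L}f(w/\lambda)
\]
is the two-sided Laplace transform of a real distribution supported in $[-\Delta,\Delta]$. Its convolution with $\chi$ is the required $g_S$, because $\hat\chi>0$ on $\R$.

(b) Take $g=g_\Sigma$. By the spectral theorem, $\int g(t+t_0)q_t\,dt=0$ almost everywhere. The kernel of $P_{t_0}$ is absolutely continuous, and $|g|\le C\beta$. Applying $P_{t_0}$ therefore gives $\int g(t)q_t(y)\,dt=0$ for every $y$. For small $|\epsilon|$, the function $\beta+\epsilon g$ is a discount function with the same $\rho_\infty$, and it satisfies (E2).

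(c) Take $g=g_{\Sigma\setminus\{\lambda\}}$. Then $\hat g(\lambda)m_\lambda=\int g(t)q_t\,dt$ almost everywhere, with $\hat g(\lambda)\ne0$. Since $|g|\le C\beta$, condition (E2) bounds the right-hand side by $C$.
\end{proof}

\subsection{The Inverse Problem: A Sharp Threshold}

The set $\Sigma$ depends on the solution of a nonlinear, nonlocal equation, so Proposition \ref{prop:spectral} is hard to apply directly. The next theorem replaces it by a condition on the market that holds for every discount function and every homothetic equilibrium.

\begin{theorem}[Threshold for identifiability]\label{thm:threshold}
Consider any homothetic equilibrium.
\begin{enumerate}
\item Suppose both ends are slow, $\gamma\ne1$, and the limits $R(-\infty)$ and $R(+\infty)$ exist in $[-\infty,\infty]$ and are different. Then $\Sigma$ is not thin, and the preferences are identifiable.
\item Suppose both ends are fast. Then the preferences are not identifiable. For every open interval of delays, the same policy is an equilibrium for another discount function that differs from $\beta$ only on that interval.
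\end{enumerate}
In particular, if $b$ is odd, $\gamma\ne1$ and $R(-\infty)\ne R(+\infty)$, the preferences are identifiable if and only if $\int^\infty dy/|b(y)|=\infty$.
\end{theorem}

\begin{remark}
Decreasing impatience does not repair the second case, since small smooth perturbations on a compact interval preserve $(\log\beta)''>0$. Time inconsistency can nevertheless be detected there. If $m$ is constant, then \eqref{eq:expansion} gives $\hat\beta=1/m$ on $\Sigma$, so $\Sigma$ is a single point $\lambda$. Then $m-\rho=H1=\lambda$, and \eqref{eq:ode} makes $pR$ constant. Thus Theorem \ref{thm:detect} rules out observational equivalence for mixtures of exponentials whenever $\gamma\ne1$ and $R$ is not constant.
\end{remark}

\begin{proof}
The second part follows from Lemma \ref{lem:spectrum} and Proposition \ref{prop:spectral}(b). For the first part, suppose that $\Sigma$ is thin. We derive a contradiction in five steps.

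\step{Step 1.} By Proposition \ref{prop:spectral}(c) and Lemma \ref{lem:spectrum}, for each $\lambda\in\Sigma$ the function $f_\lambda=|m_\lambda|$ is bounded, and it is positive near both ends. There it solves
\begin{equation}\label{eq:eigen}
\cL_{\bar b}f_\lambda=(m-\rho-\lambda)f_\lambda .
\end{equation}
Since $p\ne0$, the two limits of $pR$ differ, so one of them exceeds $-\infty$. After a reflection we may assume that it is the limit at $+\infty$.

\step{Step 2.} \emph{The function $m$ is bounded near $+\infty$.} With $h=\tilde b-\frac k2\ell'$, equation \eqref{eq:ode} reads
\begin{equation}\label{eq:linear}
\cL_h\ell=m+(pR-\rho)/\gamma .
\end{equation}
On a half-line $[y_0,\infty)$ the right-hand side is at least $m-C$. If $m$ were unbounded there, some point of the half-line would have $m>C$ and $\ell'>0$. To the right of this point, $\mu_h\ell'$ increases for as long as $\ell'>0$, and hence forever. Then $\ell'\to\infty$, contrary to \eqref{eq:regular}.

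\step{Step 3.} \emph{The set $\Sigma$ is finite.} Otherwise it contains some $\lambda>1+\sup_{y\ge y_0}m(y)$. Since $\rho\ge0$, equation \eqref{eq:eigen} gives $\cL_{\bar b}f_\lambda\le-f_\lambda$ near $+\infty$. Lemma \ref{lem:boundary}(b) then makes $f_\lambda$ unbounded, contrary to Step 1. The sums in \eqref{eq:expansion} are therefore finite and hold pointwise. In particular, $m$ is bounded on $\R$.

\step{Step 4.} \emph{Let $\bar\lambda=\max\Sigma$. Then $m_\lambda\to0$ at both ends for every other $\lambda\in\Sigma$.} We argue at $+\infty$, and the other end is symmetric. By \eqref{eq:eigen}, $u=f_\lambda'/f_\lambda$ satisfies
\[
u'=-u^2-2\bar bu+2(m-\rho-\lambda).
\]
The last term is bounded and $-\bar b\to\infty$. Far enough out, $u\le-1$ implies $u'\le-u^2$, which would make $u$ explode at a finite point. Also $u'>0$ wherever $u=1$, so if $u$ reached $1$ it would stay above $1$, and $f_\lambda$ would be unbounded. Hence $|u|<1$ near $+\infty$. The positive function $w=f_{\bar\lambda}/f_\lambda$ solves
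\[
\cL_{\bar b+u}\,w=-(\bar\lambda-\lambda)\,w ,
\]
so $w\to\infty$ by Lemma \ref{lem:boundary}(b). As $f_{\bar\lambda}$ is bounded, $f_\lambda\to0$.

\step{Step 5.} By Step 4 and \eqref{eq:expansion}, $m_{\bar\lambda}$ and $m$ tend to $\bar m=1/\hat\beta(\bar\lambda)>0$ at both ends. Applying the differential expression $H$ to the second identity in \eqref{eq:expansion} gives
\[
m-\rho=\sum_{\lambda\in\Sigma}\lambda\hat\beta(\lambda)m_\lambda\longrightarrow\bar\lambda
\]
at both ends. So the right-hand side of \eqref{eq:linear} tends to $(pR(\pm\infty)-p\bar m+\bar\lambda)/\gamma$ as $y\to\pm\infty$. The function $\ell$ is bounded, so Lemma \ref{lem:boundary}(b), applied to $\ell$ and to $-\ell$, forces both limits to be zero. Hence $R(-\infty)=R(+\infty)$, a contradiction. Proposition \ref{prop:spectral}(a) completes the proof.
\end{proof}

\subsection{Existence of Equilibria and Inference from One Trajectory}

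In this subsection we assume that $|r|\le C(1+|b|)$, which covers bounded rates and the Vasicek model. Choose a constant $\rho_0$ and a function $\psi\in C^2$, bounded above and with bounded derivative, such that
\begin{equation}\label{eq:psi}
\tfrac12\psi''+\tilde b\,\psi'-\tfrac k2(\psi')^2\ge\frac{pR-\rho_0}{\gamma}.
\end{equation}
Such a pair always exists: take $\psi=-K\sqrt{1+y^2}$ with $K$ large, and then $\rho_0$ large. If $pR$ is bounded above, one may take $\psi=0$ and $\rho_0=\sup pR$.

\begin{proposition}[Existence]\label{prop:exist}
Let $U$ have constant relative risk aversion $\gamma$. A homothetic equilibrium exists whenever
\begin{equation}\label{eq:impatience}
\lr>\omega_0:=\rho_0+(1-1/\gamma)^+(\ur-\rho_0).
\end{equation}
In particular, for any discount function $\beta$, one exists for $e^{-\delta t}\beta(t)$ once $\delta$ is large enough.
\end{proposition}

\begin{proof}
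Let $\mathcal C$ be the set of continuous functions $\rho:\R\to[\lr,\ur]$, with the topology of locally uniform convergence. All constants below are uniform over $\mathcal C$. Since $\omega_0$ is a convex combination of $\rho_0$ and $\ur$, condition \eqref{eq:impatience} implies $\lr>\rho_0$. We also use that a diffusion with generator $\cL_h$, where $h-b$ is bounded, is recurrent and has exponential moments of every order, bounded in time. Both facts follow from the Lyapunov functions $\exp(C\sqrt{1+y^2})$.

\step{Step 1.} \emph{For each $\rho\in\mathcal C$, equation \eqref{eq:ode} has exactly one solution with bounded derivative. It satisfies $\ell\ge\psi-C$ and $|\ell(0)|+\|\ell'\|_\infty\le C$.}

For large $K$ and $C$, the functions $\psi-C$ and $K\sqrt{1+y^2}+C$ are ordered lower and upper solutions. The equation is quadratic in $\ell'$. Nagumo's theorem \cite{DH} therefore gives a solution between them on every bounded interval, with local bounds on $\ell'$ that depend only on local bounds for the coefficients and the two barriers. A diagonal argument gives a solution on $\R$.

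We bound $u=\ell'$ near $+\infty$, the other end being symmetric. On a half-line $[y_0,\infty)$,
\[
\tfrac12u'=-\tilde bu+\tfrac k2u^2+m+v,\qquad -\tilde b\ge|b|/2>0,\qquad|v|\le C_0|b|,
\]
where $v=(pR-\rho)/\gamma$. If $u\ge2C_0$, then $u'\ge ku^2$ and $u$ explodes. So $u<2C_0$. Next, let $y_1$ be the left endpoint of a maximal subinterval of $(y_0,\infty)$ on which $u<0$. Either $y_1=y_0$, or $u(y_1)=0\ge u'(y_1)$. In both cases $m(y_1)\le C_1|b(y_1)|$. On the subinterval $m$ decreases and $|b|$ does not, so $m\le C_1|b|$ wherever $u<0$. Fix $K_1>\max\{\|\psi'\|_\infty,4(C_0+C_1)\}$. At points where $u=-K_1$ and $|b|>2kK_1$, we have $u'<0$. If $u\le-K_1$ at a point where $|b|>2kK_1$, it would thus stay so forever, contradicting $\ell\ge\psi-C$. This proves the bound.

For uniqueness, the difference $w$ of two solutions satisfies $\cL_hw=e^{\ell_1}-e^{\ell_2}$ with $h=\tilde b-\frac k2(\ell_1'+\ell_2')$. Integration against $w\mu_h$ gives $-\frac12\int(w')^2\mu_h=\int w(e^{\ell_1}-e^{\ell_2})\mu_h$. Hence $w=0$.

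The solution defines a homothetic policy satisfying (E1), with effective rate $\rho$. Thus \eqref{eq:N} and \eqref{eq:FK} hold for it.

\step{Step 2.} \emph{For each $\lambda>\omega_0$,}
\begin{equation}\label{eq:tail}
\int_0^\infty e^{-\lambda t}q_t(y)\,dt\le C_\lambda e^{C|y|}.
\end{equation}
Subtracting \eqref{eq:psi} from \eqref{eq:ode} shows that $w=\ell-\psi$ satisfies $\cL_{\bar b}w+\frac k2(w')^2\le m+(\rho_0-\rho)/\gamma$. Let $\alpha=\min\{\gamma,1\}\le k$ and $f=e^{\alpha w}$. Then
\[
\cL_{\bar b}f+(\rho-m)f\le\big(\omega_0-(1-\alpha)m\big)f .
\]
It\^o's formula and Fatou's lemma give
\[
e^{-\omega_0t}P_tf+(1-\alpha)\int_0^te^{-\omega_0s}P_s(mf)\,ds\le f.
\]
If $\alpha=1$, then $m\le Cf$ because $\psi$ is bounded above. If $\alpha<1$, then $m\le Cmf$ because $w$ is bounded below. In both cases \eqref{eq:tail} follows.

\step{Step 3.} \emph{The map $\Phi(\rho)=F_1/F$, with $F$ and $F_1$ as in Lemma \ref{lem:mart}, has a fixed point.} Since $\beta(t)\le e^{-\lr t}$, estimate \eqref{eq:tail} makes $F$ and $F_1$ finite and controls the tails of both integrals uniformly. Also $\lr\le\Phi(\rho)\le\ur$.

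Let $\rho_j\in\mathcal C$. By Step 1 and \eqref{eq:ode}, along a subsequence the solutions $\ell_j$ converge in $C^1_{\rm loc}$. The random variable
\[
N_t\,m(Y_t)=m(Y_0)^\gamma\, m(Y_t)^p\,(X_t/X_0)^p
\]
depends on $\rho$ only through $\ell$ and $\ell'$. It therefore converges in probability along this subsequence, for any initial points $y_j\to y$. By \eqref{eq:N} it is at most $Ce^{\ur t+C|Y_t|}\cE_t$, which is bounded in $L^2$ locally uniformly in $t$. Hence $q^j_t(y_j)$ converges, boundedly on bounded time intervals, to a positive limit that depends on the points $y_j$ only through $y$.

With the tail estimate, this shows that each $\Phi(\rho)$ is continuous, and that $\Phi(\rho_j)$ converges locally uniformly along the subsequence. So $\Phi(\mathcal C)$ is a relatively compact subset of $\mathcal C$. If $\rho_j\to\rho$, the uniqueness in Step 1 identifies the limit as $\Phi(\rho)$, so $\Phi$ is continuous. The Schauder--Tychonoff theorem gives a fixed point.

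\step{Step 4.} At a fixed point, $F_1=\rho F$. By Lemma \ref{lem:mart} and \eqref{eq:N},
\[
N_s(F-1)(Y_s)-\int_0^sN_t\,\rho(Y_t)(F-1)(Y_t)\,dt
\]
is a local martingale. Equivalently, $e^{-\int_0^sm(Y_t)dt}(F-1)(Y_s)$ is a local martingale under $\bar\E$. It is bounded by $Ce^{C|Y_s|}$. The Lyapunov estimate bounds it in $L^2$ over stopping times in any bounded interval, so it is a martingale. Recurrence gives $\int_0^\infty m(Y_t)\,dt=\infty$. Taking expectations and letting $s\to\infty$, we obtain $F=1$ by the Cauchy--Schwarz inequality. This is (E2). Finally, (E3) holds because $\omega\le\omega_0<\lr\le\rho_\infty$.
\end{proof}

In practice the inference agent sees past decisions and not the policy itself. Say that a discount function \emph{fits the record up to $T$} if, together with some utility, it has a homothetic equilibrium that prescribes the observed consumption and portfolio in the states $Z_t$, $t\le T$.

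\begin{corollary}[Consistency]\label{cor:path}
Let the client follow a homothetic equilibrium under the assumptions of the first part of Theorem \ref{thm:threshold}. Suppose her discount rate lies in an interval $[\lr,\ur]$ satisfying \eqref{eq:impatience}. For each $T$, let $\beta_T$ be any discount function with rate in $[\lr,\ur]$ that fits the record up to $T$. Then, almost surely, $\beta_T\to\beta$ locally uniformly as $T\to\infty$.
\end{corollary}

\begin{proof}
By recurrence, the intervals $Y([0,T])$ exhaust $\R$ almost surely. Fix such a path and let $T_j\to\infty$. The fitted policies agree with the true one on these intervals. By (E1) they have the true $\gamma$ for large $j$, and $\ell_j\to\ell$ in $C^1_{\rm loc}$. Their effective rates lie in $\mathcal C$ by Lemma \ref{lem:basic}(c), so the estimates of Steps 1--3 above apply to them. By the Arzel\`a--Ascoli theorem, a subsequence of $\beta_{T_j}$ converges locally uniformly to some $\tilde\beta$. Step 3 and \eqref{eq:tail} allow us to pass to the limit in (E2), which gives $\int\tilde\beta(t)q_t\,dt=1$. Theorem \ref{thm:threshold} and Proposition \ref{prop:spectral}(a) yield $\tilde\beta=\beta$.
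\end{proof}

\begin{example}[A stochastic Sharpe ratio]
Let $r$ be constant, $\gamma\ne1$, and
\[
\theta(y)=\theta_0+\theta_1\tanh y,\qquad b(y)=-\kappa y(1+y^2)^{(\alpha-1)/2},
\]
with $\theta_0,\theta_1,\kappa,\alpha>0$. Homothetic equilibria exist under \eqref{eq:impatience} with $\rho_0=\sup pR$. For $\alpha\le1$, each of them determines the whole discount function, however small $\theta_1$ is. For $\alpha>1$, none of them does. The critical case $\alpha=1$ is the Ornstein--Uhlenbeck factor.
\end{example}

\begin{remark}[Scope]
The client is assumed to be sophisticated and to share the inference agent's model of the market. Boundedness of $\theta$ excludes the Heston and Kim--Omberg specifications. Theorems \ref{thm:detect} and \ref{thm:full} apply to every equilibrium in the sense of Definition \ref{def:eq}, but existence is proved only for one factor and constant relative risk aversion. Corollary \ref{cor:path} gives no rate of convergence. Theorem \ref{thm:threshold} shows that full identification depends on the extreme states of the factor, so fast rates should not be expected without further restrictions on $\beta$.
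\end{remark}

\end{document}
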